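# The Computational Threshold for Community Detection with High-Dimensional Edge Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The texts and images attached to the edges of a network are high-dimensional, and the few directions that carry community information are not known in advance. We determine how much of this information can be used efficiently. We study a Vectorial Edges Covariates Stochastic Block Model (VEC-SBM) whose covariates follow arbitrary sub-Gaussian laws on a hidden subspace and are Gaussian elsewhere, with unknown covariance. Three integer exponents single out a *visible* part of the hidden subspace. A polynomial-time algorithm, given no initial partition and no number of communities, attains the exact error exponent of an oracle that observes this part. Polynomials of degree $n^{\Omega(1)}$ cannot improve on that oracle. This gives a formula for the largest tractable dimension, which can be polynomially smaller than the statistical limit.

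## 1 Introduction

In many networks an interaction comes with content, such as a message or a picture. The VEC-SBM of Braun and Sugiyama (2024) models this by attaching a random vector to each edge of a Stochastic Block Model (SBM). They show that the signal in these vectors is multiplied by the average degree. Their analysis assumes bounded dimension, isotropic noise, a known number of communities and a good initial partition, and it gives the error exponent up to a constant. They leave open the cases of high-dimensional covariates, an unknown number of communities and an uninformed start.

These questions are linked. In high dimension, one needs the communities to find the informative directions, and the directions to find the communities. We determine when this circle can be broken efficiently.

Consider $n$ nodes, average degree of order $D$, and covariates of dimension $d$. Suppose that a subspace $U$ of informative directions is already known. Further signal can be found by pooling edges, by averaging around each node, or by comparing edges that share an endpoint. Let $k_0,k_1,k_2$ be the orders of the first non-Gaussian moments that these three operations detect. We show that the threshold for making progress from $U$ is
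$$d^*(U)=\max\big\{(nD)^{2/k_0},\ (nD^2)^{1/k_1},\ D^{2/k_2}\big\}.\tag{1}$$

**Our contributions.**

- We give a polynomial-time algorithm that alternately learns communities and directions for as long as (1) allows. It finds the number of visible communities and recovers them with an explicit Chernoff–Hellinger exponent (Theorem 1).
- We prove a matching lower bound for low-degree estimators (Theorem 2). The bound is multiplicative, so it also gives the constant in the exponent.
- We deduce the largest tractable dimension for every model in the class (Corollary 1). Exhaustive search works almost up to $d=nD$ (Theorem 3). For two symmetric Gaussian communities with unknown common covariance, the computational threshold is $\max\{\sqrt{nD},D^2\}$. With more communities and logarithmic degree, it can be below $n^{\varepsilon}$ for any fixed $\varepsilon>0$.

**Related work.**

- *Labeled and weighted SBMs.* Sharp exponents and exact recovery thresholds are due to Abbe and Sandon (2015), Yun and Proutière (2016), Xu et al. (2020) and Dreveton et al. (2023). There the edge laws are low-dimensional or known. Our last step is a likelihood refinement of the kind used in this literature.
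- *Node covariates and multi-layer networks.* Abbe et al. (2022) and Gong et al. (2026) reach the statistical threshold efficiently with high-dimensional node covariates. Lei et al. (2024) find a computational gap in a two-community multi-layer SBM. Their threshold is the analogue of the last term of (1) with $k_2=1$.
- *Hidden subspaces with independent samples.* The first term of (1) is familiar from non-Gaussian component analysis (Diakonikolas et al., 2017) and from mixtures with unknown covariance (Davis et al., 2021). The closest work is the generative leap theory of Damian et al. (2025) for supervised multi-index models. From it we take the idea of conditioning on a learned subspace and the kernel-weighted Hermite features. Tensor unfolding is due to Montanari and Richard (2014). In our problem the labels are latent and shared between edges. This creates the other two terms of (1), and a partition must be learned together with the subspace.
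- *Low-degree estimation.* We use the framework of Schramm and Wein (2022); see also Sohn and Wein (2025). Our proof compares the planted and Gaussian norms of polynomials, in the spirit of the almost orthonormal bases of Carpentier et al. (2025).

**Notations.** The constants $C,c>0$ do not depend on $n$ or $d$. We write $x\ll y$ if $x\log^Cn=o(y)$ for every $C$. A quantity is *negligible* if it is $O_{\mathbb P}((\log n)^{-c})$ for some $c>0$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. Basis vectors are $\mathbf e_u$. The projector onto a subspace $F$ is $P_F$, and $x_F=P_Fx$.

The Hermite tensors of $F$ are $h_k(x_F)=\mathbb E(x_F+\mathrm iw)^{\otimes k}/\sqrt{k!}$, with $w$ standard Gaussian in $F$. Thus $h_k(x_F)=P_F^{\otimes k}h_k(x)$. The map $\Theta\mapsto\langle\Theta,h_k\rangle$ is an isometry from symmetric tensors onto the $k$-th Gaussian chaos. If $x_{F^\perp}$ is standard Gaussian and independent of $x_F$, then
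$$\mathbb E[h_k(x)\mid x_F]=h_k(x_F).\tag{2}$$
Gaussian hypercontractivity states that $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$ and every polynomial $f$ of degree at most $k$ (O'Donnell, 2014).

## 2 Model and algorithm description

### 2.1 The VEC-SBM with a hidden subspace

A *template* consists of proportions $\pi_1,\dots,\pi_K>0$ and finite measures $\nu_{ab}=\nu_{ba}$ on $\mathbb R^r$, with masses $B_{ab}>0$. The data are generated as follows.

- The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$.
- Given $z$, the edges $A_{uv}\sim\mathrm{Bernoulli}(pB_{z_uz_v})$, $u<v$, are independent.
- Each edge independently receives $X_{uv}\sim\nu_{z_uz_v}/B_{z_uz_v}$ and an independent $W_{uv}\sim\mathcal N(0,I_{d-r})$.

We observe $A$ and, on each edge, the covariate
$$G_{uv}=\Lambda\,(X_{uv},W_{uv})\in\mathbb R^d,$$
where the $d\times d$ matrix $\Lambda$ is unknown. We identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^d$, and write $\mathbb E_{ab}$ for expectation on an edge of type $(a,b)$. Set $D=np$ and $m=n^2p$, the orders of the degree and of the number of edges.

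**Assumption 1 (Fixed template).** The template does not depend on $n$, the rows $(\nu_{ab})_b$ are distinct, and $\mathbb E_{ab}\exp(c_0\|X\|^2)<\infty$ for some $c_0>0$.

**Assumption 2 (Sparsity and dimension).** $p=o(1)$, $D=\Omega(\log n)$ and $d\ll m$.

**Assumption 3 (Mixing).** Either **(O)** $\Lambda$ is orthogonal, or **(L)** $\Lambda$ is any invertible matrix and $\sum_{a,b}\pi_a\pi_b\int(xx^\top-I_r)\,d\nu_{ab}=0$.

These assumptions hold throughout. The normalization in (L) loses nothing when the pooled second moment of $X$ is invertible, because a linear change of $X$ can be absorbed into $\Lambda$. Case (O) contains the isotropic VEC-SBM. Case (L) contains the Gaussian VEC-SBM with any unknown common covariance $\Sigma$, the products $\mu_{ab}^\top\Sigma^{-1}\mu_{a'b'}$ of the centroids being fixed. It also allows covariances that differ in finitely many directions. The graph alone may be uninformative.

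The misclustering rate $\mathrm{err}(\hat s,s)$ is the fraction of nodes on which two labelings differ, minimized over renamings of the labels.

### 2.2 Algorithm description

The algorithm takes fixed integer *budgets* $\kappa_0\ge\kappa_1\ge\kappa_2\ge0$, with $\kappa_0\ge2$. They bound the orders of the moments it uses. Let $L=\lceil\log\log n\rceil$. A *fresh block* is a set of $\lfloor n/L^2\rfloor$ nodes not used before.

**Features.** Let $\psi(x)=\exp(-\|x\|^2/2)\,(x^{\otimes i}/\sqrt{i!})_{0\le i\le L}$. This truncates the feature map of the Gaussian kernel, so $\|\psi\|\le1$ and $\psi$ is 1-Lipschitz. For a subspace $V\subset\mathbb R^d$, put
$$\phi_k^V(g)=\psi(g_V)\otimes h_k(g_{V^\perp}).$$
The first factor lives in a space of dimension $\binom{L+\dim V}{L}$. For $j=1,2$, let $\Phi_j$ be the vector $(\phi^V_k)_{0\le k\le\kappa_j}$. Let $\Phi_0$ be the matrix with $d$ rows obtained by unfolding each $\phi_k^V$, $1\le k\le\kappa_0$, along one Hermite index and concatenating the results.

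For disjoint node sets $R,J$ with current labels $\hat s$, define the following sums over $u\in R$, $v\in J$:
$$\begin{aligned}
M_2(R,J)&=\frac1{p\sqrt{|R||J|}}\sum A_{uv}\,\mathbf e_u\big(\mathbf e_v\otimes\Phi_2(G_{uv})\big)^\top,\\
M_1(R,J)&=\frac1{p\sqrt{|R|}\,|J|}\sum A_{uv}\,\mathbf e_u\big(\mathbf e_{\hat s_v}\otimes\Phi_1(G_{uv})\big)^\top,\\
M_0(R,J)&=\frac1{p|R||J|}\sum A_{uv}\,(\mathbf e_{\hat s_u}\otimes\mathbf e_{\hat s_v})^\top\otimes\Phi_0(G_{uv}).
\end{aligned}$$
The index $j$ counts the endpoints whose identity is kept. Set $Z_j(R,R',J)=M_j(R,J)M_j(R',J)^\top$.

**Clustering.** For a matrix $Z$ with row set $R$, the routine $\mathrm{Cluster}(Z)$ takes as points the rows of $\sqrt{|R|}$ times the best rank-$L$ approximation of $Z$. While some remaining point has at least $|R|/L$ remaining points within distance $1/L$, it removes all remaining points within distance $3/L$ of that point and makes them a class. Leftover points join the first class.

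**Algorithm 1.** *Input:* $A$, $G$, $p$, $\kappa$.

0. In case (L) only, stack the covariates of the $m'$ edges as rows of a matrix. Replace it by $Q\Omega^{1/2}O$, where $Q$ is an orthonormal basis of its column space, $\Omega\sim\mathrm{Wishart}_d(m',I)$, and $O$ is an independent Haar orthogonal matrix.
1. Set $V=\{0\}$. Repeat the following with six fresh blocks $R_1,R_2,R_3,J_0,J_1,J_2$ until $V$ stops growing. Abort if $\dim V>L$.
   - (a) Label $R=R_1\cup R_2\cup J_0\cup J_1$ by $\mathrm{Cluster}(Z_2(R,R_3,J_2))$.
   - (b) Relabel $R_1\cup R_2$ by $\mathrm{Cluster}(Z_1(R_1\cup R_2,R_3,J_1))$, after appending $\mathbf e_{\hat s_u}$ to the point of each node $u$.
   - (c) Add to $V$ the left singular vectors of $Z_0(R_1,R_2,J_0)$ with singular value above $1/L$.
2. Take fresh blocks $R_3,J_2$. Label the set $R$ of all unused nodes by $\mathrm{Cluster}(Z_2(R,R_3,J_2))$.
3. Remove two blocks $J,J'$ from $R$. Let $\gamma$ be the density of $\mathcal N(0,L^{-2}I)$ on $V$. For labels $S,T$, let $\hat f_{ST}$ be the average of $p^{-1}A_{uv}\gamma(\cdot-P_VG_{uv})$ over the pairs in $J\times J'$ labeled $(S,T)$. Put $\hat g_{ST}=\hat f_{ST}+L^{-1}\sum_{S'}\hat f_{S'T}$.
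4. Let $\tilde G_{uv}$ be $P_VG_{uv}$ plus independent noise with density $\gamma$. Give each $u\in R$ the label $S$ that maximizes
$$\sum_{v\in R\setminus\{u\}}\Big(A_{uv}\log\hat g_{S\hat s_v}(\tilde G_{uv})-p\int\hat g_{S\hat s_v}\Big).$$

*Output:* run Steps 1–4 twice, taking the blocks from one half of $[n]$ and then from the other. Match the two sets of labels by largest overlap. Label each half by the run that took no block from it.

**Computational complexity.** Under the condition of Theorem 1, each $M_j$ has at most $m^2\log^Cn$ entries. The number of arithmetic operations is therefore polynomial in $n$, with an absolute exponent.

**Initialization.** The algorithm starts from $V=\{0\}$ and no labels. It does not use $K$, $r$, $\pi$ or $\nu$.

## 3 Analysis method and main results

We first define the exponents and the visible subspace. We then state the main results and control the noise. The remaining proofs are in the supplementary material.

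### 3.1 Signal decomposition

Fix a subspace $U\subset\mathbb R^r$. Write $x_\perp$ for the component of $x\in\mathbb R^r$ orthogonal to $U$, and $\nu^U_{ab}$ for the image of $\nu_{ab}$ under $x\mapsto x_U$. Let $\mathcal P_U$ be the partition of $[K]$ in which $a\sim a'$ if $\nu^U_{ab}=\nu^U_{a'b}$ for all $b$. Its classes are the communities seen by an observer of $A$ and $X_U$. That observer's Chernoff–Hellinger exponent is
$$I(U)=\min_{a\not\sim a'}\ \sup_{0<t<1}\ \sum_b\pi_b\int\Big(t\,d\nu^U_{a'b}+(1-t)\,d\nu^U_{ab}-(d\nu^U_{a'b})^t(d\nu^U_{ab})^{1-t}\Big)>0,$$
with $\min\emptyset=\infty$.

The signal outside $U$ is described by tensor-valued measures on $U$:
$$\zeta^k_{ab}(\cdot)=\int\mathbf 1\{x_U\in\cdot\}\,h_k(x_\perp)\,d\nu_{ab},\qquad \zeta^k_{aT}=\sum_{b\in T}\pi_b\zeta^k_{ab},\qquad\zeta^k_{ST}=\sum_{a\in S}\pi_a\zeta^k_{aT}.$$
With $a,b$ ranging over $[K]$ and $S,T$ over $\mathcal P_U$, define
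$$\begin{aligned}k_2(U)&=\min\{k\ge1:\text{some }\zeta^k_{ab}\ne0\},\\ k_1(U)&=\min\{k\ge1:\text{some }\zeta^k_{aT}\ne0\},\\ k_0(U)&=\min\{k\ge1:\text{some }\zeta^k_{ST}\ne0\}.\end{aligned}$$
Then (1) reads $d^*(U)=\max_j(n^{2-j}D^2)^{1/k_j(U)}$, with $x^{1/\infty}=1$. We call $U$ *closed* if $k_j(U)>\kappa_j$ for $j=0,1,2$.

One round of Step 1 has the following population version.

- The partition $\mathcal Q_2$ joins $a$ and $a'$ if $\zeta^k_{ab}=\zeta^k_{a'b}$ for all $b$ and $0\le k\le\kappa_2$.
- Its refinement $\mathcal Q_1$ also requires $\zeta^k_{aT}=\zeta^k_{a'T}$ for all $T\in\mathcal Q_2$ and $0\le k\le\kappa_1$.
- Let $U'\subset U^\perp$ be the smallest subspace such that $\zeta^k_{ST}$ takes values in $(U')^{\otimes k}$ for all $S\in\mathcal Q_1$, $T\in\mathcal Q_2$ and $1\le k\le\kappa_0$. Put $U^+=U\oplus U'$.

**Lemma 1.** There is a smallest closed subspace $U_\kappa$, called the *visible subspace*. The iteration $U\mapsto U^+$ started at $\{0\}$ stops at $U_\kappa$ after at most $r$ steps, and there $\mathcal Q_2=\mathcal P_{U_\kappa}$.

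*Proof.* Suppose $U^+=U$, so that the measures $\zeta^k_{ST}$ defining $U'$ vanish. For $1\le k\le\kappa_1$, the measure $\zeta^k_{aT}$ is constant over $a\in S$, so it vanishes. For $1\le k\le\kappa_2$, the measure $\zeta^k_{ab}=\zeta^k_{ba}$ is constant over $b\in T$, so it vanishes too. Hence $\mathcal Q_1=\mathcal Q_2=\mathcal P_U$, and $U$ is closed.

It remains to show that $U^+\subset F$ whenever $U\subset F$ and $F$ is closed. Use a basis of $U^\perp$ adapted to $(F\cap U^\perp)\oplus F^\perp$. An entry of $\zeta^k_{ab}$ with $i$ indices in $F^\perp$ is obtained by integrating a polynomial in $x_F$ against an entry of the measure $\zeta^i_{ab}$ attached to $F$. If $i=0$, it depends only on the $\mathcal P_F$-classes of $a$ and $b$. Call the other entries *outer*.

Since $k_2(F)>\kappa_2$, the outer entries of $\zeta^k_{ab}$ vanish for $k\le\kappa_2$. So the classes of $\mathcal Q_2$ are unions of classes of $\mathcal P_F$. Since $k_1(F)>\kappa_1$, the outer entries of $\zeta^k_{aT}$ then vanish for $T\in\mathcal Q_2$ and $k\le\kappa_1$. So the classes of $\mathcal Q_1$ are also such unions. Since $k_0(F)>\kappa_0$, the outer entries of $\zeta^k_{ST}$ vanish for $k\le\kappa_0$. This means $U'\subset F$. ∎

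### 3.2 Convergence guarantee

**Theorem 1.** Assume that $n^jd^{\kappa_j}\ll m^2$ for each $j$ with $\kappa_j\ge1$. Let $U=U_\kappa$, and let $s_u$ be the class of $z_u$ in $\mathcal P_U$. For every $\varepsilon\in(0,1)$, with probability $1-o(1)$, Algorithm 1 returns exactly $|\mathcal P_U|$ clusters and
$$\mathrm{err}(\hat s,s)\le\exp\big(-(1-\varepsilon)\,D\,I(U)\big).$$

**Remark 1.** If $D=\alpha\log n$, $|\mathcal P_U|=K$ and $\alpha I(U)>1$, the algorithm achieves exact recovery.

*Sketch of the proof.* The matrix $M_j$ unfolds a tensor with about $n^jd^{\kappa_j}$ entries, each of variance about $1/m$. The noise in $Z_j$ is small when this number of entries is below $m^2$. Step 1 therefore follows the iteration of Lemma 1, and Step 4 is a likelihood test on the visible subspace. See Section A.

### 3.3 Low-degree lower bound

Fix any subspace $U\subset\mathbb R^r$. Let $\Lambda$ be Haar orthogonal, which is allowed in both cases of Assumption 3. Let $\mathcal G$ be the $\sigma$-field generated by:

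- the graph $A$, the restriction $\Lambda|_U$, and $X_{e,U}$ for every edge $e$;
- the $\mathcal P_U$-classes $s_2,\dots,s_n$ of all nodes except node 1;
- the true labels $z_u$ for $2\le u\le\sqrt n$.

The revealed labels break any symmetry between communities. A *degree-$\ell$ estimator* is a polynomial of degree at most $\ell$ in the covariates, with arbitrary $\mathcal G$-measurable coefficients. For a fixed $f:[K]\to\mathbb R$, let $\mathrm{MMSE}_\ell(f)$ be the infimum of $\mathbb E(F-f(z_1))^2$ over such estimators $F$.

**Theorem 2.** If $\ell\ge\log^2n$ and $d\ge\ell^{12}d^*(U)$, then
$$\mathrm{MMSE}_\ell(f)\ge(1-C\ell^{-1/4})\ \mathbb E\,\mathrm{Var}(f(z_1)\mid\mathcal G)-Cn\exp(-\ell).\tag{3}$$
Moreover:

- **(a)** If $\sum_{a\in S}\pi_af(a)=0$ for every $S\in\mathcal P_U$, then $\mathrm{MMSE}_\ell(f)=\mathbb Ef(z_1)^2-o(1)$. Within a class, no estimator beats the trivial one.
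- **(b)** If $D=O(\log n)$ and $|\mathcal P_U|\ge2$, some class $S$ satisfies $\mathrm{MMSE}_\ell(\mathbf 1_S)\ge\exp(-(1+o(1))DI(U))$.
- **(c)** Let $\mathbb Q$ be the model with template $\nu^U_{ab}\otimes\mathcal N(0,I_{U^\perp})$, which has only $|\mathcal P_U|$ distinct communities. Conditionally on $(\mathcal G,z_1)$, we have $|\mathbb EF-\mathbb E_{\mathbb Q}F|\le o_{\mathbb P}(1)\,\mathrm{Var}_{\mathbb Q}(F)^{1/2}$, uniformly over degree-$\ell$ estimators.

**Remark 2.** The error $\mathbb E\,\mathrm{Var}(f(z_1)\mid\mathcal G)$ is attained at degree zero. So (3) says that the directions outside $U$ add nothing, even when the error is polynomially small.

**Remark 3.** Theorem 2 is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of hardness and not a proof. Low-degree predictions fail for some noiseless or algebraic problems (Zadik et al., 2022; Buhai et al., 2025).

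*Sketch of the proof.* Given $\mathcal G$, the Hermite moments of the remaining data are indexed by multigraphs. An edge with $2-j$ unlabeled leaves contributes only if its multiplicity is at least $k_j$. This yields the three terms of (1). Hypercontractivity then shows that all low-degree polynomials have almost the same norm as under pure noise. See Section B.

### 3.4 The dimension threshold

**Corollary 1.** Let $D=n^{\beta+o(1)}$ and $d=n^{\delta+o(1)}$, with $0<\delta<1+\beta$. Let $\kappa_j$ be the number of integers $k\ge1$ with $k\delta<2-j+2\beta$. Define
$$\delta^*=\inf_{U:\ |\mathcal P_U|<K}\ \max_{j\in\{0,1,2\}}\ \frac{2-j+2\beta}{k_j(U)}.$$

1. If no ratio $(2-j+2\beta)/\delta$ is a positive integer, then Theorems 1 and 2 apply to the same subspace $U_\kappa$, with $\ell=\lceil n^c\rceil$.
2. If $\delta<\delta^*$, Algorithm 1 finds $K$ and $\mathrm{err}(\hat s,z)=o_{\mathbb P}(1)$. If the $\nu_{ab}$ are Gaussian, it attains the full oracle exponent $I(\mathbb R^r)$.
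3. If $\delta>\delta^*$, there are two communities that no estimator of degree $n^c$ can tell apart, in the sense of Theorem 2(a).

*Proof.* These budgets satisfy the conditions of Theorem 1. Since $U_\kappa$ is closed, $k_j(U_\kappa)\delta\ge2-j+2\beta$ for every $j$. In part 1 the inequalities are strict, so $d/d^*(U_\kappa)=n^{\Omega(1)}$.

If $\delta<\delta^*$, the same inequalities force $|\mathcal P_{U_\kappa}|=K$. Then $k_2(U_\kappa)=k_0(U_\kappa)>2$. For Gaussian laws, $X_\perp$ is therefore standard Gaussian given $X_{U_\kappa}$ on every edge type, so $I(U_\kappa)=I(\mathbb R^r)$.

For part 3, apply Theorem 2(a) to a subspace that nearly attains the infimum. ∎

The obstruction in part 3 is not statistical.

**Theorem 3.** For every template and every $d\ll m$, an exhaustive search that knows the template achieves $\mathrm{err}(\hat z,z)=o_{\mathbb P}(1)$.

### 3.5 Control of the noise

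Here and in Sections A.1–A.2, $\Lambda$ is orthogonal and we allow $G=\Lambda(\Gamma X,W)$, where $\Gamma$ is an $r\times r$ matrix with $\|\Gamma-I\|$ negligible. Section A.3 reduces case (L) to this setting. We condition on $z$, on $\Gamma$ and on all earlier steps, and we assume $\dim V\le r$. Each step of a run reads new pairs of nodes, so its edges remain independent.

**Lemma 2.** Let $k\le\kappa_0$.

1. For every linear map $\Theta$ and every $q\ge2$, we have $(\mathbb E_{ab}\|\Theta\phi^V_k(G)\|^q)^{1/q}\le Cq^{k/2}\|\Theta\|_F$.
2. Let $\theta^k_{ab}$ be the image under $\Lambda$ of $\int\psi(x)\otimes\zeta^k_{ab}(dx)$. Then
$$\|B_{ab}\mathbb E_{ab}\phi^V_k(G)-\theta^k_{ab}\|\le C\big(\|P_V-P_{\Lambda U}\|+\|\Gamma-I\|\big).$$

*Proof.* For a unit tensor $\Theta$, expand $\langle\Theta,h_k(\Lambda(x,w))\rangle=\sum_{|\alpha|\le k}H_\alpha(x)F_\alpha(w)$ in the orthonormal Hermite basis of $\mathbb R^r$. Each $F_\alpha$ has degree at most $k-|\alpha|$ and Gaussian norm at most one. Independence, Assumption 1 and hypercontractivity bound the $L^q$ norm of the sum by $Cq^{k/2}$. Minkowski's inequality extends this bound to linear maps of $h_k$. Finally, $\|\Theta(\psi\otimes h)\|^2\le\sum_i\|\Theta(\mathbf e_i\otimes h)\|^2$ because $\|\psi\|\le1$. This proves part 1.

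For part 2, let $F=V+\Lambda\mathbb R^r$, which has dimension at most $2r$. By (2),
$$\mathbb E_{ab}\phi^V_k(G)=\mathbb E_{ab}\big[\psi(P_VG_F)\otimes(I-P_V)^{\otimes k}h_k(G_F)\big].$$
The integrand is Lipschitz in $(P_V,\Gamma)$, with a constant of bounded expectation. At $(P_{\Lambda U},I)$ the right side equals $\theta^k_{ab}/B_{ab}$. ∎

**Lemma 3.** Under the condition of Theorem 1, $\|Z_j-\mathbb EZ_j\|$ is negligible for $j=0,1,2$.

*Proof.* In this proof $\lesssim$ hides powers of $L$, and $\lambda$ is a power of $\log n$ that may change from line to line. Let $\|\cdot\|_*$ be the $L^{\log n}$ norm of the spectral norm. A maximum over $n^{O(1)}$ variables costs only a constant factor in this norm.

We use two inequalities of Chen et al. (2012, Theorem A.1), the first after symmetrization and dilation. For at most $n^2$ independent matrices $\xi_e$ of size $n^{O(1)}$,
$$\Big\|\sum(\xi_e-\mathbb E\xi_e)\Big\|_*\le\lambda\Big(\Big\|\sum\mathbb E\xi_e\xi_e^\top\Big\|^{1/2}+\Big\|\sum\mathbb E\xi_e^\top\xi_e\Big\|^{1/2}+\max_e\|\xi_e\|_*\Big).\tag{4}$$
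If the $\xi_e$ are positive semidefinite, then also
$$\mathbb E\Big\|\sum\xi_e\Big\|\le2\Big\|\sum\mathbb E\xi_e\Big\|+\lambda\,\mathbb E\max_e\|\xi_e\|.\tag{5}$$

Write $M=M_j(R,J)=\sum_e\xi_e$ and $E=M-\mathbb EM$. Define $M'$ and $E'$ from $R'$ in the same way. Then $E$ and $E'$ are independent, and
$$Z_j-\mathbb EZ_j=E(\mathbb EM')^\top+(\mathbb EM)E'^\top+EE'^\top.$$
Up to powers of $L$, the size of $M$ is at most $n_1\times n_2$, where
$$(n_1,n_2)=(d,d^{\kappa_0-1}),\quad(n,d^{\kappa_1}),\quad(n,nd^{\kappa_2})\qquad\text{for }j=0,1,2.$$
In all cases $n_1n_2=n^jd^{\kappa_j}$, the ratio $n_1/m$ is negligible, and the prefactor of $M_j$ is $\lesssim n^{j/2}/m$. For deterministic $\Theta$, Lemma 2 gives
$$\sum_e\mathbb E\langle\Theta,\xi_e\rangle^2\lesssim\frac{\|\Theta\|_F^2}m,\qquad\|\xi_e\Theta^\top\|_*\le\lambda\frac{\sqrt{n_1n_2}}m\max_i\|\Theta_{:i}\|,\qquad\|(\xi_e)_{:i}\|_*\le\lambda\frac{n_1}m.\tag{6}$$
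For the first bound, each entry of $\Theta$ meets at most $n^{2-j}$ summands, and each summand is nonzero with probability $O(p)$. For the second bound with $j=2$, only $\lesssim n_2/n$ columns of $\xi_e$ can be nonzero.

Since $\|\mathbb EM'\|_F=O(1)$, (6) gives $\mathbb E\|E(\mathbb EM')^\top\|_F^2\lesssim n_1/m$. Both linear terms are thus negligible. It remains to bound $EE'^\top$.

**Case $n_2\ge n_1$ and $\kappa_j\ge1$.** By (4) and (6), $\|E'\|_*\le\lambda\sqrt{n_2/m}$ and $\max_i\|E'_{:i}\|=O_{\mathbb P}(\lambda)$. Condition on $E'$ and apply (4) to the matrices $\xi_eE'^\top$. By (6), their two variance matrices have norms $\lesssim\|E'\|_F^2/m$ and $\lesssim n_1\|E'\|^2/m$. Also $\|E'\|_F^2\lesssim n_1\|E'\|^2$. The second bound of (6) controls the maximal term. Hence $\|EE'^\top\|=O_{\mathbb P}(\lambda\sqrt{n_1n_2}/m)$, which is negligible.

**Case $j=1$ and $n_2<n$.** The rows of $E$ are independent, and (4) and (6) give $\|E_{u:}\|_*\le\lambda\sqrt{n_2/m}$. By (5), $\mathbb E\|E\|^2\lesssim n/m+\lambda n_2/m$. This is negligible, since $n_2\le\sqrt{nn_2}\ll m$. The same holds for $E'$.

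**Case $j=2$ and $\kappa_2=0$.** Up to its prefactor, $E$ is a concatenation of at most $(L+1)^r$ matrices with independent, centered, bounded entries of variance $O(p)$. Each has expected norm $O(\sqrt{np}+\sqrt{\log n})$ (Bandeira and van Handel, 2016). So $\mathbb E\|E\|\lesssim D^{-1/2}$, and likewise for $E'$. ∎

## 4 Examples

In all examples $r=1$ and $\pi$ is uniform. In Scenarios 1 and 2, $B_{ab}=1$. The graph is then uninformative, and the threshold is $d^*(\{0\})$.

### 4.1 Two Gaussian communities (Scenario 1)

Take labels $a,b\in\{\pm1\}$, with $0<\rho<1$ and $0<\eta<1/2$. For standard Gaussian $w$, we have $\mathbb Eh_k(\rho x+\sqrt{1-\rho^2}\,w)=\rho^kh_k(x)$. Under $\mathcal N(0,1+\sigma)$, the mean of $h_{2k}$ is a positive multiple of $\sigma^k$. These identities give the last three rows below, and the first is immediate.

| Model | Law of $X$ | $(k_0,k_1,k_2)$ | Threshold |
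|---|---|---|---|
| Opposite means, isotropic noise | $\mathcal N(\rho ab,1)$ | $(2,2,1)$ | $nD$ |
| Opposite means, unknown covariance | $\mathcal N(\rho ab,1-\rho^2)$ | $(4,4,1)$ | $\max\{\sqrt{nD},D^2\}$ |
| Variance depends on agreement | $\mathcal N(0,1+\eta ab)$ | $(4,4,2)$ | $\sqrt{nD}$ |
| Variance depends on each endpoint | $\mathcal N(0,1+\eta(a+b))$ | $(4,2,2)$ | $D\sqrt n$ |

Each term of (1) is the only largest one in some example. The first two rows show that isotropy changes the complexity of the problem. In the second row, the threshold equals the one for independent samples when $D\le n^{1/3}$. The network raises it only at larger degrees.

### 4.2 Influence of the number of communities (Scenario 2)

Fix $k\ge3$. By Seymour and Zaslavsky (1984), for some $K$ there are points $x_0\le\dots\le x_{K-1}$ whose uniform distribution matches the first $k-1$ moments of $\mathcal N(0,1)$. Let $\nu_{ab}=\mathcal N(\rho x_{(a+b)\bmod K},1-\rho^2)$. The rows are distinct, $k_2=1$, and $k_0,k_1\ge k$. The threshold is thus at most $\max\{(nD)^{2/k},D^2\}$.

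At logarithmic degree this is below $n^\varepsilon$ for large $k$. Exhaustive search still succeeds for all $d\ll n$.

### 4.3 Informative graph (Scenario 3)

Suppose that $B$ has distinct rows, and that the first non-Gaussian moment among the edge laws has order $k\ge3$. All communities are then visible in every dimension. At logarithmic degree, the optimal low-degree exponent falls to the plain SBM exponent $I(\{0\})$ once $d\gg(nD)^{2/k}$. For $d\ll(nD)^{2/k}$, Algorithm 1 attains $I(\mathbb R)$.

## 5 Conclusion and perspectives

Within the low-degree framework, high-dimensional edge covariates are worth exactly as much as their visible subspace. That subspace determines which communities can be separated, how many can be counted, and the constant in the error exponent.

Our thresholds are sharp up to polylogarithmic factors in $d$, and the behavior inside these windows remains open. Other open directions are growing $K$ or $r$, non-Gaussian nuisance coordinates, and hardness by reduction from a standard problem.

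---

# Supplementary Material

## A Proof of Theorem 1

A labeling is *accurate* for a partition of $[K]$ if, with probability $1-o(1)$, it has the right number of classes, and its misclustering rate is negligible. In every node set used below, the frequencies of the true labels differ from $\pi$ by a negligible amount.

### A.1 Steps 1 and 2

Suppose that a round starts with $\|P_V-P_{\Lambda U}\|$ negligible. We show that it ends with $\|P_V-P_{\Lambda U^+}\|$ negligible. Define $\theta^k_{aT}$ and $\theta^k_{ST}$ by the same weighted sums as for $\zeta$.

**The features separate measures.** Let $\zeta$ be a finite tensor-valued measure. The norm of $\int\psi\otimes d\zeta$ increases with $L$. If its limit is zero, then $\int\exp(-\|x-y\|^2/2)\,\zeta(dx)=0$ for all $y$, and taking Fourier transforms gives $\zeta=0$. So any fixed nonzero linear combination of the $\zeta^k_{ab}$ has a feature mean whose norm is bounded below for large $n$.

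**Steps (a) and (b).** In step (a), put $y_a=(\sqrt{\pi_b}\,\theta^k_{ab})_{b,\,k\le\kappa_2}$. In step (b), put $y_a=(\theta^k_{aT})_{T\in\mathcal Q_2,\,k\le\kappa_1}$, and assume that step (a) was accurate for $\mathcal Q_2$. By Lemmas 2 and 3, $Z_j(R,R',J)$ is at negligible spectral distance from the matrix
$$Z^0_{uu'}=\langle y_{z_u},y_{z_{u'}}\rangle/\sqrt{|R||R'|}.$$
This matrix has rank at most $K\le L$. The best rank-$L$ approximation of $Z_j$ is therefore within $2\sqrt{2L}\,\|Z_j-Z^0\|$ of $Z^0$ in Frobenius norm, which is negligible.

The rows of $\sqrt{|R|}\,Z^0$ of types $a$ and $a'$ coincide if $y_a=y_{a'}$. Their squared distance is always at least
$$c\,\langle y_a-y_{a'},y_a\rangle^2+c\,\langle y_a-y_{a'},y_{a'}\rangle^2\ge\tfrac c2\|y_a-y_{a'}\|^4.$$
So the points given to Cluster have negligible mean squared distance to centers that are separated by a constant. The centers are indexed by $\mathcal Q_2$ in step (a). Because the previous labels are appended, they are indexed by $\mathcal Q_1$ in step (b).

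Call a point *good* if it is within $1/(2L)$ of its center. The other points form a negligible fraction, which is below $1/L$ with probability $1-o(1)$. A point selected by Cluster is therefore within $1/L$ of a remaining good point. Its ball of radius $3/L$ contains all good points of that center and no other good point. The loop continues as long as some center still has good points. Both labelings are thus accurate.

**Step (c).** By Lemmas 2 and 3, $Z_0$ is at negligible distance from $\sum\theta^k_{ST}(\theta^k_{ST})^\top$. Here the tensors are unfolded, and the sum is over $S\in\mathcal Q_1$, $T\in\mathcal Q_2$ and $1\le k\le\kappa_0$. In the coordinates given by $\Lambda$, this matrix is supported on $U'$ and increases with $L$.

By minimality of $U'$ and symmetry of the tensors, each nonzero vector of $U'$ has a nonzero contraction with some $\zeta^k_{ST}$. The limit matrix is therefore positive definite on $U'$. By the Weyl and Wedin inequalities, step (c) selects exactly $\dim U'$ vectors, and their span is at negligible distance from $\Lambda U'$. They are orthogonal to $V$ by construction. This proves the claim.

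By Lemma 1, Step 1 ends after at most $r+1$ rounds with $\|P_V-P_{\Lambda U_\kappa}\|$ negligible. The analysis of step (a) shows that Step 2 is accurate for $\mathcal P_{U_\kappa}$.

### A.2 Steps 3 and 4

Let $U=U_\kappa$. Choose an isometry $\iota:U\to V$ with $\|\iota-\Lambda|_U\|$ negligible, and identify $V$ with $U$ through $\iota$. Let $f_{ab}$ be $B_{ab}$ times the density of $\tilde G$ on an edge of type $(a,b)$.

**Density estimates.** The quantity $\mathbb E_{ab}\|P_VG-\iota X_U\|$ is negligible, since $P_V-P_{\Lambda U}$ has bounded rank and negligible norm. A shift by $x$ moves $\gamma$ by at most $L\|x\|$ in $L^1$. Hence $\|f_{ab}-\nu^U_{ab}*\gamma\|_1$ is negligible.

Next, $\mathrm{Var}\,\hat f_{ST}(x)\le L^Cm^{-1}\sum_{a,b}f_{ab}(x)$. Also $\int\sqrt{f_{ab}}\le C$, by Cauchy–Schwarz with the weight $(1+\|x\|)^{r+1}$. So $\|\hat f_{ST}-\mathbb E\hat f_{ST}\|_1$ is negligible. The labels are accurate, and $\nu^U_{ab}$ is constant on $S\times T$. Therefore, for $a\in S$ and $b\in T$,
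$$\|\hat f_{ST}-f_{ab}\|_1\text{ is negligible},\qquad\int\varphi\,\hat g_{ST}\xrightarrow{\mathbb P}\int\varphi\,d\nu^U_{ab}\quad\text{for all bounded continuous }\varphi.\tag{7}$$

**Error of one node.** Let $z_u=a\in S$, let $a'\in S'\ne S$, and fix $t\in(0,1)$. Put $\varrho_T=\hat g_{S'T}/\hat g_{ST}$, so that $\varrho_T\le L+1$. The pairs inside $R$ have not been read. By Chernoff's bound, the conditional probability that $S'$ scores at least as high as $S$ is at most $\exp(p\sum_v\Delta_v)$, where
$$\Delta_v=\int(\varrho_{\hat s_v}^t-1)f_{az_v}-t\int(\hat g_{S'\hat s_v}-\hat g_{S\hat s_v}).$$
We have $\Delta_v=O_{\mathbb P}(L)$ uniformly in $v$. Mislabeled nodes $v$ therefore contribute $o_{\mathbb P}(D)$ to the exponent.

Let $v$ be correctly labeled, with $z_v=b\in T$. Use (7), the bound $\hat f\le\hat g$, and the weighted arithmetic–geometric mean inequality. For every bounded continuous $\varphi$,
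$$\int\varrho_T^tf_{ab}\le\int\hat g_{S'T}^t\,\hat g_{ST}^{1-t}+o_{\mathbb P}(1)\le t\int e^{-(1-t)\varphi}d\nu^U_{a'b}+(1-t)\int e^{t\varphi}d\nu^U_{ab}+o_{\mathbb P}(1).$$
The infimum over $\varphi$ of the deterministic part is $\int(d\nu^U_{a'b})^t(d\nu^U_{ab})^{1-t}$. To see this, truncate the log-likelihood ratio and approximate it by continuous functions. Thus
$$\Delta_v\le\int(d\nu^U_{a'b})^t(d\nu^U_{ab})^{1-t}-tB_{a'b}-(1-t)B_{ab}+o_{\mathbb P}(1).$$

Sum over $v$, use $|R|=(1-o(1))n$, and choose $t$ nearly optimal for each pair of classes. With probability $1-o(1)$, every node of $R$ has conditional error probability at most $K\exp(-(1-\varepsilon/2)DI(U))$. Markov's inequality gives the claimed rate for one run.

Both runs have vanishing error on a common set of $(1-o(1))n$ nodes, so their labels are matched correctly. This proves the theorem in case (O).

### A.3 Unknown covariance

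Let $\mathbf X$ and $\mathbf W$ have rows $X_e$ and $W_e$. The column space in Step 0 is that of $[\mathbf X,\mathbf W]$, whatever $\Lambda$ is. The law of $\Omega^{1/2}O$ is invariant under left rotations, so the choice of $Q$ does not matter.

Take $Q=[Q_1,Q_2]$, where $Q_1=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$ and $Q_2$ is a uniformly random completion within the column space. Given $(z,A,\mathbf X)$, the matrix $Q_2$ is a uniform frame in the orthogonal complement of $Q_1$.

Since $O$ is Haar, we may replace $\Omega^{1/2}$ by any square matrix $H$ with $HH^\top=\Omega$. By Muirhead (1982, Theorem 3.2.10), we can take
$$H=\begin{pmatrix}\Omega_1^{1/2}&Y\\0&\Omega_2^{1/2}\end{pmatrix}.$$
Here $\Omega_1\sim\mathrm{Wishart}_r(m'-d+r,I)$, $\Omega_2\sim\mathrm{Wishart}_{d-r}(m',I)$, and $Y$ is standard Gaussian, all independent. The output of Step 0 is then
$$\big[Q_1\Omega_1^{1/2},\ Q_1Y+Q_2\Omega_2^{1/2}\big]\,O.$$

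**Second block.** Change the degrees of freedom of $\Omega_2$ to $m'-r$. The density ratio is proportional to $(\det\Omega_2)^{r/2}$. The determinant is a product of $d-r$ independent chi-square variables, each with at least $m'-d$ degrees of freedom. The $\chi^2$-divergence is therefore $(1+O(1/m'))^d-1=o_{\mathbb P}(1)$. After this change, the polar decomposition shows that the second block is a standard Gaussian matrix independent of $(z,A,\mathbf X,\Omega_1)$.

**First block.** After absorbing an $r\times r$ rotation into $O$, this block equals $\mathbf X\Gamma$ with $\Gamma$ positive definite. Given $(z,A,\mathbf X)$,
$$\Gamma^2\sim\mathrm{Wishart}_r\big(m'-d+r,\ (\mathbf X^\top\mathbf X)^{-1}\big).$$
Let $\bar m=\lceil\mathbb E[m'\mid z]\rceil$ and $\bar\Sigma=\mathbb E[\mathbf X^\top\mathbf X\mid z]/\bar m$. Assumption 3 gives $\bar\Sigma=I+O_{\mathbb P}(n^{-1/2})$. Chebyshev's inequality gives $m'/\bar m=1+O_{\mathbb P}(m^{-1/2})$ and $\mathbf X^\top\mathbf X/\bar m=\bar\Sigma+O_{\mathbb P}(m^{-1/2})$.

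Compare the law of $\Gamma^2$ with $\mathrm{Wishart}_r(\bar m-d+r,(\bar m\bar\Sigma)^{-1})$, which depends only on $z$. Their means differ by $O_{\mathbb P}(m^{-1/2})$. After centering and multiplying by $\sqrt{\bar m}$, both converge in total variation to the same nondegenerate Gaussian on symmetric $r\times r$ matrices, by the local limit theorem. Hence an event of probability $o(1)$ under the second law also has probability $o(1)$ under the first.

Under the second law, $\Gamma$ is independent of the edges given $z$, and $\|\Gamma-I\|=O_{\mathbb P}(d/m+n^{-1/2})$ is negligible. This is the setting of Sections 3.5, A.1 and A.2, so the failure probability is $o(1)$. ∎

## B Proof of Theorem 2

### B.1 Comparison of norms

Given $\Lambda|_U$, identify $(\Lambda U)^\perp$ with $\mathbb R^{d-\dim U}$, and let $Y_e$ be the component of $G_e$ in this space. A degree-$\ell$ estimator is a polynomial in $(Y_e)$ with $\mathcal G$-measurable coefficients. The vector $Y_e$ equals $OX_{e,\perp}$ plus standard Gaussian noise orthogonal to the range of $O$. Here $O=\Lambda|_{U^\perp}$ is a uniform isometry, independent of $(z,A,X)$.

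The pair $(\mathcal G,z_1)$ has the same law under $\mathbb Q$ as in the true model. Given this pair, the $Y_e$ are independent standard Gaussians under $\mathbb Q$. Below, $\mathbb E_{\mathbb Q}$ and $\|\cdot\|_q$ refer to this Gaussian law.

Fix $a$, and write $\mathbb E_a=\mathbb E[\,\cdot\mid\mathcal G,z_1=a]$. For nonnegative integers $\mathbf t=(t_e)$ indexed by the edges of $A$, let $h_{\mathbf t}=\bigotimes_eh_{t_e}(Y_e)$. Define
$$\mathcal L_t=\sum_{|\mathbf t|=t}\langle\mathbb E_ah_{\mathbf t},h_{\mathbf t}\rangle,\qquad\epsilon_a=8\sum_{t=1}^{2\ell}\ell^{t/2}\|\mathcal L_t\|_2.$$
By orthogonality, $\mathcal L_0=1$ and $\|\mathcal L_t\|_2^2=\sum_{|\mathbf t|=t}\|\mathbb E_ah_{\mathbf t}\|^2$. Moreover,
$$\mathbb E_aF=\sum_{t\le2\ell}\mathbb E_{\mathbb Q}[\mathcal L_tF]\quad\text{whenever }\deg F\le2\ell.\tag{8}$$
If $\deg F\le\ell$, Hölder's inequality and hypercontractivity give
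$$|\mathbb E_{\mathbb Q}[\mathcal L_tF^2]|\le\|\mathcal L_t\|_{\ell+1}\|F\|_{2+2/\ell}^2\le\ell^{t/2}\|\mathcal L_t\|_2\,(1+2/\ell)^\ell\,\|F\|_2^2.$$
Applying (8) to $F^2$, we obtain
$$\mathbb E_aF^2\ge(1-\epsilon_a)\,\mathbb E_{\mathbb Q}F^2\quad\text{whenever }\deg F\le\ell.\tag{9}$$

### B.2 Control of $\epsilon_a$

Let $\mathcal S\subset\mathcal G$ be generated by the revealed classes and labels, the edges at node 1, and $X_{e,U}$ on these edges. The law of $(A_e,X_{e,U})$ depends only on the classes of the endpoints of $e$. This has two consequences.

- Given $\mathcal S$, the rest of $\mathcal G$ is independent of $z_1$. So $w_a=\mathbb P(z_1=a\mid\mathcal G)$ is $\mathcal S$-measurable.
- Call the nodes $u>\sqrt n$ *hidden*. Under $\mathbb E_a$, their labels are independent, with laws $\pi(\cdot\mid s_u)$.

Let $\mathcal E_a\in\mathcal S$ be the event on which $w_a>0$, node 1 has degree at most $\ell D$, and
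$$\mathbb E_{ab}\big[\exp(c_0\|X\|^2)\mid X_U=X_{1v,U}\big]\le\exp(\ell)\quad\text{for every edge }1v\text{ and every }b\in s_v.$$
The Chernoff and Markov inequalities give $\mathbb P(\mathcal E_a^c\mid z_1=a)\le Cn\exp(-\ell)$.

**Lemma 4.** On $\mathcal E_a$, we have $\mathbb E[\epsilon_a\mid\mathcal S]\le C\ell^{-1/4}$.

*Proof.* Let $\chi^k_{bb'}(x)=\mathbb E_{bb'}[h_k(X_\perp)\mid X_U=x]$. This is the density of $\zeta^k_{bb'}$ with respect to $\nu^U_{bb'}$. Fix $1\le t\le2\ell$. By (2), for $|\mathbf t|=t$,
$$\mathbb E_ah_{\mathbf t}=\mathbb E[O^{\otimes t}]\,\chi_{\mathbf t},\qquad\chi_{\mathbf t}=\mathbb E_a\bigotimes_{e=uv}\chi^{t_e}_{z_uz_v}(X_{e,U}).$$

**Averaging over directions.** Let $O'$ be an independent copy of $O$. The matrix $O^\top O'$ has at most $r^2$ entries, each distributed as a coordinate of a uniform unit vector. Hence
$$\|\mathbb E_ah_{\mathbf t}\|^2=\mathbb E_{O,O'}\langle\chi_{\mathbf t},(O^\top O')^{\otimes t}\chi_{\mathbf t}\rangle\le(Ct/d)^{t/2}\|\chi_{\mathbf t}\|^2.\tag{10}$$

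**Averaging over labels.** Let $H$ be the graph formed by the edges with $t_e\ge1$. Suppose that exactly $i\in\{0,1,2\}$ endpoints of an edge $e\in H$ are hidden leaves of $H$. Their labels appear in no other factor of $\chi_{\mathbf t}$. The measure $\nu^U_{bb'}$ is constant on pairs of classes. Averaging the factor of $e$ over these labels therefore gives a multiple of the density of $\zeta^{t_e}_{bb'}$, $\zeta^{t_e}_{bT}$ or $\zeta^{t_e}_{ST}$, for $i=0,1,2$ respectively.

So $\chi_{\mathbf t}=0$ almost surely unless $t_e\ge k_{2-i}(U)$ for every $e\in H$. In that case $d^*(U)^{t_e/2}\ge n^{i/2}D$. If $H$ has $|H|$ edges and $i(H)$ hidden leaves, multiplying over the edges gives
$$n^{i(H)/2}D^{|H|}\le d^*(U)^{t/2}.\tag{11}$$

**Size of one term.** In dimension at most $r$, the definition of $h_k$ gives $\|h_k(x)\|^2\le C^k(1+\|x\|^{2k}/k!)$. Also $y^k\le2^k(\ell^k+k!\exp(y-\ell))$ for $y\ge0$. So any law with $\mathbb E\exp(c_0\|X\|^2)\le\exp(\ell)$ satisfies $\mathbb E\|h_k(X_\perp)\|^2\le(C\ell)^k$.

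Now regard $\mathbf t$ as a fixed multigraph on $[n]$. By Jensen's inequality and independence of the edges, on $\mathcal E_a$,
$$\mathbb E\big[\mathbf 1\{H\subset A\}\|\chi_{\mathbf t}\|^2\mid\mathcal S\big]\le(C\ell)^t\,\omega(H),\qquad\omega(H)=\prod_{e\in H,\,1\notin e}p\prod_{e\in H,\,1\in e}A_e.\tag{12}$$

**Counting.** A *shape* is a multigraph with $t$ edges, up to isomorphism, whose vertices are marked as node 1, revealed or hidden. There are at most $(6t)^{2t}$ shapes. Fix a shape, and a connected component of its underlying simple graph with $g$ edges. We bound the sum of $\omega$ over the placements of this component in $[n]$.

- If it contains node 1, use a breadth-first spanning tree. Each neighbor of node 1 has at most $\ell D$ positions, and each further vertex contributes $np=D$. The sum is at most $(\ell D)^g$.
- Otherwise, if it contains a cycle, it has at most $g$ vertices. The sum is at most $n^gp^g=D^g$.
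- Otherwise it is a tree. Choose two leaves, of which $i$ are hidden. A revealed leaf has at most $\sqrt n$ positions, so the sum is at most $n^{i/2}D^g$.

By (11), the placements of a contributing shape have total weight at most $\ell^td^*(U)^{t/2}$. Combining this with (10) and (12),
$$\mathbb E\big[\|\mathcal L_t\|_2^2\mid\mathcal S\big]\le(Ct/d)^{t/2}(6t)^{2t}(C\ell)^t\ell^t\,d^*(U)^{t/2}\le\Big(\frac{C\ell^9d^*(U)}d\Big)^{t/2}\le(C\ell^{-3})^{t/2}.$$
Hence $\mathbb E[\epsilon_a\mid\mathcal S]\le8\sum_{t\ge1}(C/\ell)^{t/4}\le C\ell^{-1/4}$. ∎

### B.3 Proof of (3), (a) and (c)

Let $F$ be a degree-$\ell$ estimator. Let $\bar F$ be $\mathbb E_{\mathbb Q}F$ clipped to $[\min f,\max f]$, and put $\epsilon=\sum_a\epsilon_a\mathbf 1_{\mathcal E_a}$. Apply (9) to $F-f(a)$, and then Jensen's inequality:
$$\begin{aligned}\mathbb E[(F-f(z_1))^2\mid\mathcal G]&\ge(1-\epsilon)_+\sum_aw_a\mathbf 1_{\mathcal E_a}(\bar F-f(a))^2\\&\ge(1-\epsilon)\,\mathrm{Var}(f(z_1)\mid\mathcal G)-C\sum_aw_a\mathbf 1_{\mathcal E_a^c}.\end{aligned}$$
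The conditional variance is $\mathcal S$-measurable. Take expectations, first given $\mathcal S$. Lemma 4 and the bound $\mathbb E[w_a\mathbf 1_{\mathcal E_a^c}]\le Cn\exp(-\ell)$ give (3).

For (a), the weights $w_a$ are proportional to $\pi_a$ within each class, so $\mathbb E[f(z_1)\mid\mathcal G]=0$. The estimator $F=0$ gives the matching upper bound.

For (c), identity (8) and Cauchy–Schwarz give $|\mathbb E_aF-\mathbb E_{\mathbb Q}F|\le\epsilon_a\mathrm{Var}_{\mathbb Q}(F)^{1/2}$. Lemma 4 gives $\epsilon_{z_1}=o_{\mathbb P}(1)$.

### B.4 Oracle error and proof of (b)

Let $a,a'$ attain $I(U)$, and let $S$ be the class of $a$. Then $\mathrm{Var}(\mathbf 1_S(z_1)\mid\mathcal G)\ge\frac12\min(w_a,w_{a'})$.

Condition on the classes of the other nodes. With probability $1-o(1)$, their sizes are within $n^{2/3}$ of their means. The unordered list of marks $(s_v,X_{1v,U})$ over the neighbors $v$ of node 1 is sufficient for $z_1$. Let $\mu_a$ be its law when $z_1=a$. The conditional expectation of $\min(w_a,w_{a'})$ is at least $c\int\min(d\mu_a,d\mu_{a'})$.

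Let $\tilde\mu_a$ be the Poisson process with intensity $D\sum_{b\in T}\pi_b\nu^U_{ab}$ on $\{T\}\times U$, for $T\in\mathcal P_U$. Since $D=O(\log n)$, comparing binomial and Poisson probabilities gives $d\mu_a/d\tilde\mu_a=1+o(1)$, uniformly on lists of at most $\log^2n$ points. Longer lists have probability $n^{-\omega(1)}$.

The process $\tilde\mu_a$ is a thinned superposition of $\lceil D\rceil$ independent copies of the process with $D=1$, and such processing cannot increase total variation distance. Chernoff's theorem (1952) states that
$$\Big(\int\min(d\mu^{\otimes N},d\mu'^{\otimes N})\Big)^{1/N}\longrightarrow\inf_{0<t<1}\int(d\mu')^t(d\mu)^{1-t}.$$
For Poisson processes with intensities $\nu$ and $\nu'$, the last integral equals $\exp\big(-\int(t\,d\nu'+(1-t)d\nu-(d\nu')^t(d\nu)^{1-t})\big)$. Therefore
$$\mathbb E\,\mathrm{Var}(\mathbf 1_S(z_1)\mid\mathcal G)\ge\exp\big(-(1+o(1))DI(U)\big).$$
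The right side is $n^{-O(1)}$, while the additive term in (3) is $n^{-\omega(1)}$. This proves (b). ∎

## C Proof of Theorem 3

By Section A.3, we may work in the setting of Section 3.5. Choose a bounded Lipschitz map $\varphi$ from $\mathbb R^r$ to a finite-dimensional space such that the array $\vartheta_{ab}=\int\varphi\,d\nu_{ab}$ has distinct rows. Fix a small $\varepsilon>0$. Let $\mathcal O$ be an $\varepsilon$-net of the $d\times r$ isometries, of size at most $(C/\varepsilon)^{dr}$.

Consider $O\in\mathcal O$ and labelings $y\in[K]^n$ that use every label at least $n\min_a\pi_a/2$ times. Among them, minimize
$$\Psi(O,y)=\frac1m\max_{R,J\subset[n]}\Big\|\sum_{u\in R,\,v\in J}\big(A_{uv}\varphi(O^\top G_{uv})-p\,\vartheta_{y_uy_v}\big)\Big\|.$$

Put $\vartheta^O_{ab}=B_{ab}\mathbb E_{ab}\varphi(O^\top G)$. By Bernstein's inequality, $\sum A_{uv}\varphi(O^\top G_{uv})$ is within $\varepsilon m$ of $p\sum\vartheta^O_{z_uz_v}$, except with probability $C\exp(-c\varepsilon^2m)$. There are $4^n|\mathcal O|=\exp(o(m))$ triples $(O,R,J)$. So this holds for all of them with probability $1-o(1)$.

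The true labels and the net point nearest to $\Lambda|_{\mathbb R^r}$ then give $\Psi\le C\varepsilon$. Let $(O,y)$ be a minimizer, and let $\omega_{ai}$ be the fraction of nodes with $(z_u,y_u)=(a,i)$. Taking $R$ and $J$ to be two such cells gives
$$\omega_{ai}\,\omega_{bk}\,\|\vartheta^O_{ab}-\vartheta_{ik}\|\le C\varepsilon\qquad\text{for all }a,b,i,k.$$

For $i\ne i'$, choose $k$ with $\vartheta_{ik}\ne\vartheta_{i'k}$, and then $b$ with $\omega_{bk}\ge\min_a\pi_a/(2K)$. The triangle inequality gives $\min(\omega_{ai},\omega_{ai'})\le C\varepsilon$ for every $a$. So $y_u$ is a function of $z_u$ outside a set of $C\varepsilon n$ nodes. This function is onto, because $y$ uses every label on a constant fraction of the nodes. It is therefore a permutation, and $\mathrm{err}(y,z)\le C\varepsilon$. Letting $\varepsilon$ tend to zero slowly completes the proof. ∎
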